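# Efficiency Separation between RL Methods: Randomly Initialized Networks, with or without Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinon, Jungers and Delvenne proved a lower bound, exponential in the horizon $H$, for a class of Reinforcement Learning (RL) methods on problems that a simple goal-conditioned algorithm solves efficiently. Their class contains neural networks only after averaging over the initialization, and it excludes goal-conditioned methods.

We remove both restrictions. We construct problems on which $\Omega(2^H)$ transitions are needed by every method that reads states through fully connected layers, initialized i.i.d. and trained by gradient descent, with up to $2^H$ units. This includes hindsight replay, universal value functions and inverse dynamics models, under uniform as well as Gaussian initialization. The algorithm of Pinon, Jungers and Delvenne, unchanged, solves these problems with $O(\log H)$ trajectories.

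Our states are integer vectors with entries of magnitude at most $H^{1+\epsilon}$. For every non-Gaussian initialization that we consider, the bound for our class becomes false at magnitude $H^{1-\epsilon}$. On binary states, the best possible bound on the number of units is $H^{\Theta(\log H)}$.

## 1 Introduction

A lower bound for a class of RL methods tells the designer which ingredient has to change. Sun et al. [4] gave an exponential bound of this kind for model-free methods. Pinon, Jungers and Delvenne [1, 2] extended it to many model-based methods, on problems that a general-purpose goal-conditioned algorithm solves. They suggest that learning from the future of a trajectory, for instance with an inverse dynamics model, could be a missing ingredient.

The proof in [1] requires that final states be seen only through functions that are exactly symmetric in the coordinates. The average of a network over its initialization has this symmetry, but a single network does not.

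This difference matters. On the problems of [1], take one random weight vector $w$. The map from the actions to $\langle w,s_H\rangle$ is affine and almost surely injective, so $O(H)$ trajectories determine it. The optimal actions are then the preimage of $\langle w,g\rangle$, where $g$ is the rewarding state. One untrained unit thus reveals the information that the proof needs to hide.

We improve the result of [1] in three ways.

First, we prove an exponential bound for the networks that are actually drawn. It holds with exact gradients, any number of training steps, and any computation above the first layer.

Second, the networks may be trained on final states. The bound therefore applies to neural universal value functions [17], hindsight replay [18] and inverse dynamics models, all of which escape the bound of [1]. A later paper [3] proves a limitation for hindsight replay, but for one Bayesian algorithm under assumptions on its prior.

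Third, we determine how far this result can be pushed. Unless the initialization is Gaussian, $(1+o(1))\log_2H$ bits per state variable are necessary and sufficient for the exponential bound.

For Gaussian initialization, our argument uses the rotation invariance introduced by Ng [5] and developed in [6, 7, 8], where it gives polynomial gaps in supervised learning. Abbe and Boix-Adserà [9] obtain superpolynomial supervised bounds from symmetry, using noisy gradients or a cryptographic assumption. We need neither.

Uniform initialization is not rotation invariant, and the outputs of its random units form an instance of overcomplete independent component analysis. Anderson et al. [10] gave an exponential lower bound for that problem, with scaled Poisson sources and Gaussian noise; see also [11] on equally spaced mixing directions. We need a prescribed source law, no noise, and a small integer mixing matrix. We obtain this by matching power sums, an idea used for sums of indicators in [13].

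Section 2 fixes the notation, and Section 3 defines the class of methods. Section 4 states the main theorem, and Section 5 shows that it is sharp. The main proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $\mathbb 1[\cdot]$ for an indicator and $\mathrm{TV}$ for total variation distance. The *magnitude* of an integer vector is the largest absolute value of its entries.

As in [1], an RL problem is a Markov Decision Process (MDP) with horizon $H$ and actions $\{0,1\}$. A state consists of a time step and a vector of $\mathbb R^n$. It is *final* if its time step is $H$. Time steps are always visible, and we identify a state with its vector in formulas. The *return* of a policy is its expected total reward.

**Definition 1.** A law $\nu$ on $\mathbb R$ is *regular* if it has a density of bounded variation and there is $K$ such that $\mathbb E_{x\sim\nu}e^{\lambda x}\le e^{K\lambda^2}$ for all real $\lambda$.

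Centered uniform laws, centered Gaussian laws and their symmetric truncations are regular. We fix a regular $\nu$ throughout. Constants may depend on $\nu$, and on $\epsilon$ where it appears.

## 3 A formalization of a larger RL class

A method interacts with the MDP through the following interface. Every state it produces receives a fresh pointer. Non-final states are also returned in full.

**Algorithm 1: the interface.**

- $\mathrm{init}()$ draws an initial state.
- $\mathrm{encode}(s)$ returns a pointer to any non-final state $s$ of the MDP.
- $\mathrm{step}(s,a)$ draws a reward and a next state from any non-final state $s$ of the MDP.
- $\mathrm{symmetric}(f,s,s_1,\dots,s_p)$ returns $f(s,s_1,\dots,s_p)$. The states $s_1,\dots,s_p$ must be non-final, and $f$ must be invariant under a common permutation of the coordinates of its arguments.
- $\mathrm{inner}(s,s')$ returns $\langle s,s'\rangle$ for any two stored states.
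- $\mathrm{unit}()$ draws $w\sim\nu^{\otimes n}$, stores it, and returns a pointer to it.
- $\mathrm{project}(w,s)$ returns $\langle w,s\rangle$ for any stored unit and stored state.

**Assumption 2.** The method accesses the MDP only through Algorithm 1. It has a budget of $T$ calls to step (*transitions*) and $m$ calls to unit (*units*).

All other calls and all computation are free. The method may be randomized and may be designed for the family of problems.

The first four calls implement the interface of [1], whose dataset holds only non-final states. Our class therefore contains the class of [1]. As in the proof given there, the states added to the dataset must belong to the MDP.

### 3.1 Translation of gradient-trained methods

Consider a method that maintains first-layer matrices $W$ with $n$ columns. Each is initialized with i.i.d. entries of law $\nu$, multiplied by any scalar. We call the method *gradient-trained* if it uses final states only in products $Ws$ and in updates

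$$W\leftarrow\gamma W-\eta\nabla_W\,\mathrm{loss}(Ws_1,\dots,Ws_p).$$

Here $s_1,\dots,s_p$ are any observed states, final or not. The loss and the scalars $\gamma,\eta$ may depend on everything computed so far. In particular, the later layers and their optimizer are arbitrary. This includes the training procedure of [1, Appendix C].

**Proposition 3.** A gradient-trained method that samples $T$ transitions and initializes $m$ first-layer rows in total can be simulated exactly under Assumption 2.

*Proof.* Represent each row as a formal linear combination of stored units and stored states. A new row costs one unit. A product $Ws$ is computed with project and inner. The gradient in the update is $\sum_i u_is_i^\top$, where $u_i$ is the derivative of the loss in its $i$th argument. The vectors $u_i$ can be computed, so the update preserves the representation. ∎

The same representation handles momentum, target networks and clipping of the gradient norm. A network that takes a state and a goal has a first layer $W_1s+W_2s'$, so it is covered.

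The class thus contains the gradient-trained versions of Q-learning, policy gradients, universal value functions, hindsight replay and inverse dynamics models. It also contains latent dynamics models, whether they are used for tree search or for backpropagation.

## 4 Main theorem

The efficient method is Algorithm 5 of [1], which we recall.

**Algorithm 2: the goal-conditioned algorithm of [1],** with parameters $N$ and $\alpha$.

1. Sample $N$ trajectories with uniformly random actions.
2. Let $g$ be a sampled final state that was entered with the largest reward.
3. For each $t$, choose a predictor $f^t(s_t,s_H)=\mathbb 1[\langle\theta,(s_t,s_H)\rangle>0]$ with $\|\theta\|_0\le\alpha$ that makes the fewest errors on the sampled actions $a_t$.
4. Return the policy $s_t\mapsto f^t(s_t,g)$.

**Theorem 4.** Let $\epsilon\in(0,1)$. For every large enough $H$, there is a family of MDPs with horizon $H$, dimension $n=H^{O(1/\epsilon)}$, integer states of magnitude at most $H^{1+\epsilon}$, and optimal return $2/3$, with the following properties.

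1. On every MDP of the family, Algorithm 2 with $\alpha=1$ and $N=O(\log(H/\delta))$ returns an optimal policy with probability at least $1-\delta$, however ties are broken. Its running time is polynomial in $H$ and $\log(1/\delta)$.
2. For every method satisfying Assumption 2 with $m\le2^H$, there is an MDP of the family on which the expected return of its policy is at most
$$\frac16+\frac{T+2}{2^{H-1}}.$$

Every policy has return at least $1/6$ on these problems. Any constant improvement over the worst policy therefore costs $\Omega(2^H)$ transitions.

The proof is in Appendix A. We describe its main ideas here.

We keep the two-sided layout of [1]. On the left-hand side, the agent has no control and sometimes reaches the goal $g$. On the right-hand side, it reaches $g$ only by playing a hidden word $b$. What changes is how the other final states record the actions. We use two matrices, a small example being

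$$X^1=\begin{pmatrix}1&1&1&1\\1&1&0&0\\1&0&1&0\\1&0&0&1\end{pmatrix},\qquad X^0=\begin{pmatrix}1&1&1&1\\0&0&1&1\\0&1&0&1\\0&1&1&0\end{pmatrix}.$$

The environment draws a row index $i$. For each $t$, the final state has an upper half-block equal to $a_t$ times row $i$ of $X^{b_t}$, and a lower half-block equal to $a_t$ times row $i$ of $X^{1-b_t}$. The goal has ones in all upper halves and zeros in all lower halves.

Only $X^1$ has a column that is positive in every row. The corresponding coordinate predicts $a_t$ without error on the right-hand side, including at the goal. Algorithm 2 finds this coordinate and reads $b_t$ from $g$.

A network has to decide which half carries $X^1$. Gradient updates contribute only inner products of states, and these do not depend on $b$ because $X^0X^{0\top}=X^1X^{1\top}$. The remaining information is in the laws of $X^0w$ and $X^1w$ for random $w$. We build larger matrices whose columns have the same power sums up to degree $\Theta(H)$, and we prove that the two laws are then exponentially close.

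## 5 Sharpness of the main theorem

The problems of [1] have binary states. Under this restriction, our construction gives the following.

**Theorem 5.** There is $c>0$ such that, for every large enough $H$, there is a family with states in $\{0,1\}^n$, $n\le H^2$, and optimal return $2/3$, with these properties. Point 1 of Theorem 4 holds with $N=O(\log^2H\,\log(H/\delta))$. Every method satisfying Assumption 2 has, on some MDP of the family, expected return at most
$$\frac16+\frac{T+1}{2^{H-1}}+m\,H^{-c\log H}.$$
If $\nu$ is Gaussian, one can take $n=9(H-2)+1$ and $N=O(\log(H/\delta))$, and omit the last term.

For non-Gaussian laws, the weaker dependence on $m$ cannot be avoided. With enough units, a method of our class can imitate Algorithm 2 on any problem with small integer states.

**Theorem 6.** Suppose that $\nu$ is not Gaussian, and let $n\ge2$ and $L\ge1$ be integers. For all $N,\alpha$ and $\delta\in(0,1)$, there is a method satisfying Assumption 2 with
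$$T=NH,\qquad m=(nL)^{O(L\log n)}\log(2N/\delta),$$
that has the following property on every MDP whose final states are integer vectors of magnitude at most $L$. It samples $N$ trajectories with uniform actions. With probability at least $1-\delta$, it returns a policy that Algorithm 2 returns on these trajectories for some way of breaking ties.

The proof is in Appendix B.

Take any family that Algorithm 2 solves however ties are broken, with $n$ and $N$ polynomial in $H$. For non-Gaussian $\nu$, Theorem 6 solves it with polynomially many transitions and $\exp(O(L\log H\log(HL)))$ units. This has two consequences.

- For $L=o(H/\log^2H)$, the number of units is $2^{o(H)}$. The magnitude $H^{1+\epsilon}$ in Theorem 4 therefore cannot be lowered to $H^{1-\epsilon}$.
- For $L=1$, the number of units is $H^{O(\log H)}$. Theorem 5 is therefore optimal up to the constant $c$.

## 6 Conclusion and discussion

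The exponential separation of [1] extends to individual randomly initialized networks, even when they learn in hindsight. On our problems, an inverse dynamics model succeeds when it is fitted by feature selection and fails when it is fitted by a gradient-trained network. The choice of supervised learner thus changes the cost of exploration from $O(\log H)$ trajectories to $\Omega(2^H)$ transitions.

The following are outside our lower bound:

- Coordinate-wise operations on the first layer, such as $\ell_1$ penalties or Adam. The experiments of [1] use AdamW.
- Convolutional input layers, and randomly initialized decoders trained to reconstruct final states.
- Discrete or heavy-tailed initializations.

Theorem 6 is a statement about the class. It does not show that ordinary training succeeds at the stated width.

## Appendix A. Main theorem proof

### A.1 The family of problems

**Definition 7.** A *design of degree* $D\ge2$ is a pair of matrices $X^0,X^1\in\mathbb Z^{d\times q}$ such that:

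- **(D1)** the first row of each matrix consists of ones;
- **(D2)** $X^1$ has a column whose entries are all positive, and $X^0$ has none;
- **(D3)** every polynomial of degree at most $D$ has the same sum over the columns of $X^0$ as over the columns of $X^1$.

We write $X^\beta_i$ for row $i$ of $X^\beta$, and we set $\tau=\mathrm{TV}(X^0w,X^1w)$ for $w\sim\nu^{\otimes q}$. Repeating every column $R$ times preserves (D1)–(D3).

Fix a design and let $h=H-2$. We define an MDP $\mathcal M_b$ for each $b\in\{0,1\}^h$. A state has one side coordinate, $h$ memory coordinates, and $h$ blocks. Block $t$ has an upper half $s^{\uparrow t}\in\mathbb Z^q$ and a lower half $s^{\downarrow t}\in\mathbb Z^q$. Thus $n=(2q+1)h+1$.

All blocks are zero in non-final states. The side and memory coordinates are zero in final states. We use the final states $g$ and $y_b(a,i)$, for $a\in\{0,1\}^h$ and $1\le i\le d$, given by

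$$g^{\uparrow t}=(1,\dots,1),\qquad g^{\downarrow t}=0,\qquad y_b(a,i)^{\uparrow t}=a_tX_i^{b_t},\qquad y_b(a,i)^{\downarrow t}=a_tX_i^{1-b_t}.$$

The initial vector is zero. The first transition sets the side coordinate to $0$ (left) or $1$ (right), each with probability $1/2$.

- **Left-hand side.** The vector stays zero until the last transition. That transition leads to $g$ with probability $1/3$, and to the zero vector otherwise.
- **Right-hand side.** For $t=1,\dots,h$, the action $a_t$ is written in memory coordinate $t$. The last transition ignores its action. It leads to $g$ if the stored word $a$ equals $b$. Otherwise it leads to $y_b(a,i)$, with $i$ uniform.

The reward is $1$ on entering $g$ and $0$ otherwise. By (D3), the two halves of a block of $y_b(a,i)$ have equal sums, so $y_b(a,i)\neq g$. A policy that plays $b$ on the right-hand side with probability $p$ therefore has return $1/6+p/2$.

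We also use an auxiliary MDP $\mathcal M_b^\circ$. It is the same as $\mathcal M_b$, except that the word $b$ is treated like every other word and leads to $y_b(b,i)$ with no reward.

**Proposition 8.** Suppose that $2^h\ge4d$.

(a) On each $\mathcal M_b$, Algorithm 2 with $\alpha=1$ and $N=O(d^2\log(n/\delta))$ returns an optimal policy with probability at least $1-\delta$, however ties are broken. It uses $O(NHn)$ operations.

(b) Under Assumption 2, the expected return, averaged over $b$, is at most $\frac16+(T+1)2^{1-H}+hm\tau$.

**Lemma 9.** There is $C\ge1$, depending only on $\nu$, with the following property. Suppose that every column of a design of degree $D$ occurs at least $R$ times in its matrix, and that $\sqrt d\le M\le\sqrt R/(2C)$. Then
$$\tau\le(CM)^{2d+2}\left[\left(CM/\sqrt R\right)^{D-1}+e^{-M^2/C}\right].$$

We first deduce the theorems. Proposition 8 is proved in A.3, and Lemma 9 in Appendix C.

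### A.2 Choice of the designs

**Proof of Theorem 4.** We use the classical pigeonhole argument for the Prouhet–Tarry–Escott problem, on a grid; compare [14]. Set
$$k=\lceil2/\epsilon\rceil,\qquad L=\lfloor H^{1+\epsilon}\rfloor,\qquad D=3H+1.$$

To each subset of $\{1,\dots,L\}^k$, associate the list of its sums of monomials of degree at most $D$. There are at most $(D+1)^k$ monomials, and each sum is an integer in $[0,L^{k+D}]$. The number of possible lists is therefore $2^{O(H^{k+1}\log H)}$. The number of subsets is $2^{L^k}=2^{\Omega(H^{k+2})}$.

For large $H$, two distinct subsets have the same list. Remove their intersection. The remaining sets are disjoint and still have the same list. In particular they have the same size, which is not zero.

Choose a point $x^*$ of their union that is maximal for the coordinate-wise order. Call $A^1$ the set containing $x^*$ and $A^0$ the other set. Let $X^\beta$ have the columns
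$$(1,\;x_1-x_1^*+1,\;\dots,\;x_k-x_k^*+1),\qquad x\in A^\beta.$$

Condition (D1) is clear, and (D3) is preserved by this affine map. A column has all its entries positive exactly when $x\ge x^*$, which by maximality means $x=x^*$. This gives (D2). The design has $d=k+1$ rows and magnitude at most $L$.

Take $M=\sqrt{3CH}$ and repeat each column $R=\lceil(eCM)^2\rceil$ times. Then $q\le RL^k$, so $n=H^{O(1/\epsilon)}$. For large $H$, Lemma 9 gives
$$\tau\le2(CM)^{2d+2}e^{-3H}\le8^{-H}.$$

Since $d$ is constant, Proposition 8(a) gives point 1. If $m\le2^H$, then $hm\tau\le H4^{-H}\le2^{1-H}$, and Proposition 8(b) gives point 2. ∎

**Proof of Theorem 5.** For $k\ge3$, consider the columns $(1,x)$ with $x\in\{0,1\}^k$. Put a column in $X^1$ if $x$ has an even number of zeros, and in $X^0$ otherwise. Conditions (D1) and (D2) hold.

A monomial of degree at most $k-1$ omits some coordinate of $x$. Flipping that coordinate exchanges the two sets of columns and preserves the monomial. Hence (D3) holds with $D=k-1$.

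If $\nu$ is Gaussian, take $k=3$, which is the example of Section 4. The centered Gaussian vectors $X^0w$ and $X^1w$ have the same covariance, so $\tau=0$. Here $q=d=4$.

In general, take $k=\lfloor\frac13\log_2H\rfloor$ and repeat each column $R=2^{k+1}$ times. Then $q=4^k\le H^{2/3}$, so $n\le H^2$ for large $H$. Lemma 9 with $M=k$ gives
$$\tau\le(Ck)^{2k+4}\left[\left(Ck\,2^{-(k+1)/2}\right)^{k-2}+e^{-k^2/C}\right]=e^{-\Omega(k^2)}.$$
Thus $h\tau\le H^{-c\log H}$ for some $c>0$ and all large $H$. Proposition 8 concludes in both cases. ∎

### A.3 Proof of Proposition 8

**Part (a).** Each trajectory reaches $g$ with probability at least $1/6$. Algorithm 2 therefore selects $g$ except with probability $(5/6)^N$.

Fix $1\le t\le h$. There are at most $4n+1$ predictors: the constant $0$, and the functions $\mathbb 1[z>0]$ and $\mathbb 1[z<0]$ for a coordinate $z$ of $(s_t,s_H)$. Enumerating them gives the stated running time.

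Call a predictor *good* if it is $\mathbb 1[z>0]$, where $z$ is a coordinate of block $t$ of $s_H$ that carries an all-positive column of $X^1$. Good predictors exist by (D2).

A good predictor outputs $a_t$ at $y_b(a,i)$. Its coordinate lies in the upper half if $b_t=1$ and in the lower half if $b_t=0$, so it outputs $b_t$ at $g$. It therefore makes no error on the right-hand side of $\mathcal M_b$.

Now consider any other predictor on the right-hand side of $\mathcal M_b^\circ$, under uniform actions.

- If it does not use block $t$ of $s_H$, its output is independent of $a_t$, and its error is $1/2$.
- If it is $\mathbb 1[z<0]$ with $z$ in that block, it errs when $a_t=1$ and $i=1$.
- If it is $\mathbb 1[z>0]$ with $z$ in that block, its column has a non-positive entry by (D2). It errs when $a_t=1$ and $i$ is the row of that entry.

In every case the error is at least $1/(2d)$. The right-hand sides of $\mathcal M_b$ and $\mathcal M_b^\circ$ differ only when $a=b$, which has probability $2^{-h}\le1/(4d)$. The error on the right-hand side of $\mathcal M_b$ is therefore at least $1/(4d)$.

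On the left-hand side, all predictors have error $1/2$. A predictor that is not good thus has overall error at least $1/(8d)$ above that of a fixed good predictor. By Hoeffding's inequality, it ties or beats the good one on the sample with probability at most $e^{-N/(128d^2)}$.

By a union bound, the returned policy plays $b$ except with probability
$$(5/6)^N+h(4n+1)e^{-N/(128d^2)}.$$
This is at most $\delta$ for some $N=O(d^2\log(n/\delta))$.

**Part (b).** Say that the method *submits* a word $a$ when it calls step at the right-hand state of time $H-1$ with memory $a$. At the end of the run, let it also submit a word drawn by running its output policy on the right-hand side. Let $S$ be the set of submitted words, so that $|S|\le T+1$.

Write $P_b$ and $P_b^\circ$ for probabilities in $\mathcal M_b$ and $\mathcal M_b^\circ$. The expected return is at most $\frac16+\frac12P_b(b\in S)$. Runs on the two MDPs can be coupled to agree until $b$ is submitted, so
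$$P_b(b\in S)=P_b^\circ(b\in S).\tag{1}$$

In $\mathcal M_b^\circ$, give the state $y_b(a,i)$ the label $(a,i)$ that generated it, and let every other state be its own label. The transitions and rewards, expressed in labels, do not depend on $b$. We examine the three calls that evaluate states.

*Calls to symmetric.* Swap the two halves of each block $t$ with $b_t\ne b_t'$. This permutation fixes all non-final states and maps $y_b(a,i)$ to $y_{b'}(a,i)$. All other states are independent of $b$. Given the labels, the answer is therefore independent of $b$.

*Calls to inner.* Final states are orthogonal to non-final states. The only products that could depend on $b$ are
$$\langle y_b(a,i),y_b(a',i')\rangle=\sum_ta_ta_t'\left(\langle X_i^0,X_{i'}^0\rangle+\langle X_i^1,X_{i'}^1\rangle\right)$$
and
$$\langle g,y_b(a,i)\rangle=\sum_ta_t\sum_jX_{ij}^{b_t}.$$
The first does not involve $b$. The second is independent of $b$ by (D3).

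*Calls to project.* For a unit $w$, let $\zeta_b(w)$ consist of its side and memory coordinates and the $2h$ vectors
$$X^{b_t}w^{\uparrow t},\qquad X^{1-b_t}w^{\downarrow t},\qquad1\le t\le h.$$
We have
$$\langle w,y_b(a,i)\rangle=\sum_ta_t\left(X^{b_t}w^{\uparrow t}+X^{1-b_t}w^{\downarrow t}\right)_i,\qquad\langle w,g\rangle=\sum_t\left(X^{b_t}w^{\uparrow t}\right)_1,$$
where the second identity uses (D1). Every projection is thus a function of $\zeta_b(w)$ and the label, and this function does not depend on $b$.

Draw the $m$ units in advance. The set $S$ is then a fixed function of $\zeta_b(w_1),\dots,\zeta_b(w_m)$ and of independent randomness whose law does not depend on $b$.

The $2hm$ vectors in these summaries are independent of each other and of the remaining coordinates. Replacing $b$ by the zero word changes the law of each by at most $\tau$ in total variation. Hence
$$P_b^\circ(b\in S)\le P_0^\circ(b\in S)+2hm\tau.$$
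Average over $b$, and use (1) together with $\sum_bP_0^\circ(b\in S)\le T+1$. This gives
$$2^{-h}\sum_bP_b(b\in S)\le(T+1)2^{-h}+2hm\tau,$$
which proves (b). ∎

## Appendix B. Proof of Theorem 6

We recover the final states from cumulants, as is usual in independent component analysis [12]. Let $\kappa_\ell$ be the $\ell$th cumulant of $\nu$. We need a quantitative form of the classical fact that a non-Gaussian law has infinitely many non-zero cumulants [15]. It is proved after the theorem.

**Lemma 10.** If $\nu$ is regular and not Gaussian, there is $J$ such that any $J$ consecutive positive integers include an even $\ell$ with $|\kappa_\ell|\ge1$.

**Proof of Theorem 6.** Let $y_1,\dots,y_N$ be the sampled final states, and let $v_j=(y_{1,j},\dots,y_{N,j})$ for $j\le n$. For a monomial $Q$ in $N$ variables, define the integer $S(Q)=\sum_jQ(v_j)$.

Set $E=2L(\lfloor\log_2(2n)\rfloor+1)$. By Lemma 10, there are even orders $E<\ell_1<\dots<\ell_L=:\ell^*$ with $|\kappa_{\ell_r}|\ge1$ and $\ell^*=O(L\log n)$.

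**1. Power sums of the chosen degrees.** Put $Y_i=\langle w,y_i\rangle$ for a random unit $w$. By multilinearity and independence, the joint cumulant of $Y_{i_1},\dots,Y_{i_\ell}$ equals $\kappa_\ell\,S(z_{i_1}\cdots z_{i_\ell})$.

Regularity gives $\|Y_i\|_{L^{2\ell^*}}\le\Lambda$ for some $\Lambda\ge1$ with $\Lambda=O(\ell^*nL)$. By Hölder's inequality, a product of $p\le\ell^*$ of these variables has $L^2$ norm at most $\Lambda^p$. There are at most $(N+1)^{\ell^*}$ such products.

Estimate their expectations by medians of means. With $O(\eta^{-2}\ell^*\log(2N/\delta))$ units, every estimate is within $\eta\Lambda^p$ of its target, except with total probability $\delta$.

A cumulant of order $\ell$ is a sum of at most $\ell^\ell$ products of moments. Each product has total degree $\ell$ and a coefficient of absolute value at most $\ell^\ell$. For $\eta\le1$, using the estimates changes a product by at most $((1+\eta)^\ell-1)\Lambda^\ell\le\eta(2\Lambda)^\ell$.

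Choose $\eta=\frac13\left(2(\ell^*)^2\Lambda\right)^{-\ell^*}$. Every cumulant of order at most $\ell^*$ is then known within $1/3$. Dividing by $\kappa_{\ell_r}$ and rounding gives $S(Q)$ exactly whenever $\deg Q\in\{\ell_1,\dots,\ell_L\}$. The number of units is $(nL)^{O(L\log n)}\log(2N/\delta)$.

**2. Power sums of lower degrees.** Let $Q$ have even degree $p$ with $2\le p\le E$, and let $z_i$ be one of its variables. For $1\le x\le L$, let $B_x$ be the sum of $Q(v_j)$ over the indices $j$ with $|y_{i,j}|=x$. Then
$$S\left(Qz_i^{\ell_r-p}\right)=\sum_{x=1}^Lx^{\ell_r-p}B_x,\qquad r=1,\dots,L.$$

This system is invertible, because a non-zero polynomial with at most $L$ terms has at most $L-1$ positive roots, by Descartes' rule. We obtain $S(Q)=\sum_xB_x$.

Let $V$ be the multiset of the $2n$ points $\pm v_j$. Monomials of odd degree sum to zero over $V$. We therefore know the sum over $V$ of every polynomial of degree at most $E$.

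**3. Recovery of $V$.** We use the halving argument behind the partial identifiers of [16]. Suppose that the multiset of prefixes of length $i-1$ of the points of $V$ is known. This is trivial for $i=1$. Let $U$ be the set of distinct prefixes whose extensions to position $i$ have not yet been counted.

Starting from $U$, repeatedly choose a position where the remaining prefixes disagree, and keep those with the rarest value present there. Each round keeps at most half of them. We end with a prefix $u$ and a set $I$ of at most $\log_2(2n)$ positions such that no other member of $U$ agrees with $u$ on $I$.

For each value $x$, consider the indicator that a point agrees with $u$ on $I$ and equals $x$ at position $i$. By Lagrange interpolation, on $\{-L,\dots,L\}^N$ this is a polynomial of degree at most $2L(|I|+1)\le E$. Its sum over $V$ is therefore known.

Subtract the contribution of the prefixes outside $U$, whose extensions are already counted. What remains is the multiplicity of the prefix $(u,x)$. Remove $u$ from $U$ and repeat. Induction on $i$ recovers $V$.

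**4. The policy.** Split $V$ into $n$ opposite pairs and keep one point from each. This gives vectors $y_i'=\Sigma y_i$ for a single unknown signed permutation matrix $\Sigma$. Run Algorithm 2 with $y_i'$ in place of $y_i$, using the non-final states and rewards as observed.

The bijection $(\theta_1,\theta_2)\mapsto(\theta_1,\Sigma\theta_2)$ preserves sparsity, and
$$\langle(\theta_1,\Sigma\theta_2),(s,\Sigma y_i)\rangle=\langle(\theta_1,\theta_2),(s,y_i)\rangle$$
for all $s$ and $i$. It therefore preserves the empirical errors. Since the goal is one of the $y_i$, it also preserves the resulting policy. ∎

**Proof of Lemma 10.** The entire function $G(z)=\mathbb E_{x\sim\nu}e^{zx}$ satisfies $|G(z)|\le e^{K|z|^2}$. If it had no zero, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two, and $\nu$ would be Gaussian. Hence $\psi(z)=G(z)G(-z)$ has zeros.

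Near the origin, $\log\psi(z)=\sum_\ell\tilde\kappa_\ell z^\ell/\ell!$, where $\tilde\kappa_\ell=2\kappa_\ell$ for even $\ell$ and $\tilde\kappa_\ell=0$ for odd $\ell$.

Let $z_1,\dots,z_p$ be the distinct zeros of $\psi$ of smallest modulus $\rho>0$, with multiplicities $\mu_1,\dots,\mu_p$. The function $\psi'/\psi-\sum_i\mu_i/(z-z_i)$ is analytic on a disc of radius larger than $\rho$. Comparing Taylor coefficients gives
$$\frac{\tilde\kappa_\ell\,\rho^\ell}{(\ell-1)!}=-\sum_{i=1}^p\mu_i(\rho/z_i)^\ell+o(1).$$

The values of the last sum at $\ell,\dots,\ell+p-1$ are the image of the vector $(\mu_i(\rho/z_i)^\ell)_i$ under a fixed invertible Vandermonde matrix. That vector has norm at least $1$. So one of these $p$ values has modulus at least some constant $c>0$.

Since $(\ell-1)!/\rho^\ell\to\infty$, any $p$ consecutive large integers include an $\ell$ with $|\tilde\kappa_\ell|\ge2$. Such an $\ell$ is even and has $|\kappa_\ell|\ge1$. Taking $J$ large enough also covers the windows that start at small integers. ∎

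## Appendix C. Approximate symmetries of the initialization

We prove Lemma 9. Let $\varphi$ be the characteristic function of $\nu$. We use two facts about it.

First, $\varphi$ is entire and $\varphi(0)=1$. There is thus $r\in(0,1]$ such that $\log\varphi$ is analytic and bounded by $1$ on the complex disc $|z|\le r$. By Cauchy's estimate, its $\ell$th Taylor coefficient has modulus at most $r^{-\ell}$.

Second, there is $c\in(0,1]$ such that
$$|\varphi(x)|^2\le\frac1{1+cx^2}\quad\text{for all real }x.\tag{2}$$
Near zero, this holds because the variance is positive. For large $|x|$, bounded variation of the density gives $|\varphi(x)|=O(1/|x|)$. On the compact range in between, $|\varphi|$ is bounded away from $1$ because $\nu$ has a density.

We take $C\ge1/r$. The hypotheses then give $\rho:=M/(r\sqrt R)\le1/2$ and $R\ge4M^2\ge4d$.

**1. Normalization.** By (D3), both matrices have the same $\Gamma=X^\beta X^{\beta\top}$. They therefore have the same column space, of some dimension $p$ with $1\le p\le d$. Identify this space with $\mathbb R^p$ and apply $\Gamma^{-1/2}$ on it. This changes neither $\tau$ nor (D3).

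The new columns $x_j^\beta$ satisfy $\sum_jx_j^\beta x_j^{\beta\top}=I_p$. Each occurs at least $R$ times, so $\|x_j^\beta\|^2\le1/R$. We compare the vectors $Z_\beta=\sum_jw_jx_j^\beta$, whose characteristic functions are
$$\Phi_\beta(\xi)=\prod_j\varphi(u_j),\qquad u_j=\langle\xi,x_j^\beta\rangle.$$
For both values of $\beta$, we have $\sum_ju_j^2=\|\xi\|^2$ and $u_j^2\le\|\xi\|^2/R$.

**2. Low frequencies.** Let $\|\xi\|\le M$, so that $|u_j|/r\le\rho$. Expand $\sum_j\log\varphi(u_j)$ in Taylor series. By (D3), the terms of degree at most $D$ agree for $\beta=0$ and $\beta=1$. Each remainder has modulus at most
$$\sum_j\sum_{\ell>D}(|u_j|/r)^\ell\le2\rho^{D-1}\sum_j(u_j/r)^2\le2(M/r)^2\rho^{D-1}.$$
Both logarithms have non-positive real part, and the exponential is $1$-Lipschitz on that half-plane. Hence
$$|\Phi_0(\xi)-\Phi_1(\xi)|\le4(M/r)^2\rho^{D-1}.\tag{3}$$

**3. High frequencies.** For $\xi\ne0$, concavity of the logarithm gives
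$$\log(1+cu_j^2)\ge\frac{Ru_j^2}{\|\xi\|^2}\log\left(1+c\|\xi\|^2/R\right).$$
Summing over $j$ and using (2), we obtain
$$|\Phi_\beta(\xi)|\le F(\xi)^2,\qquad F(\xi)=\left(1+c\|\xi\|^2/R\right)^{-R/4}.$$

We bound the two factors $F$ separately. Since $cM^2/R\le1$, we have $F(\xi)\le e^{-cM^2/8}$ for $\|\xi\|\ge M$. Since $R\ge4p$, Bernoulli's inequality gives, for all $\xi$,
$$F(\xi)\le\left(1+\frac{c\|\xi\|^2}{4p}\right)^{-p}\le\prod_{i=1}^p\left(1+\frac{c\xi_i^2}{4p}\right)^{-1}.$$
The last function has integral $(2\pi\sqrt{p/c})^p$. Using $p\le M^2$, we get
$$\int_{\|\xi\|>M}|\Phi_\beta(\xi)|\,d\xi\le\left(2\pi M/\sqrt c\right)^pe^{-cM^2/8}.\tag{4}$$

**4. Total variation.** The functions $\Phi_\beta$ are integrable, so the vectors $Z_\beta$ have continuous densities $f_\beta$. The ball of radius $M$ has volume at most $(2M)^p$. Fourier inversion with (3) and (4) gives
$$\|f_0-f_1\|_\infty\le4r^{-2}M^{p+2}\rho^{D-1}+2\left(M/\sqrt c\right)^pe^{-cM^2/8}.$$

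Each coordinate of $Z_\beta$ is a linear combination of the $w_j$ whose squared coefficients sum to $1$. By regularity and Chernoff's bound, it exceeds $M$ in absolute value with probability at most $2e^{-M^2/(4K)}$. Integrating inside and outside the cube $[-M,M]^p$ gives
$$2\tau=\|f_0-f_1\|_1\le(2M)^p\|f_0-f_1\|_\infty+4p\,e^{-M^2/(4K)}.$$
Since $1\le p\le d\le M^2$, the lemma follows for $C$ large enough in terms of $r$, $c$ and $K$. ∎
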